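# SMOOTH FARKAS–MINKOWSKI REPRESENTATIONS AND THE CHROMATIC NUMBER OF A CONVEX SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how many Gâteaux differentiable continuous convex constraints are needed to describe a given set by a Farkas–Minkowski (FM) or locally Farkas–Minkowski (LFM) system. The set is assumed to be closed and convex, with non-empty interior, in a separable locally convex space. If its normal cones are finite-dimensional, the LFM number is the chromatic number, with closed colour classes, of a graph on its extreme normals. Otherwise it is the cardinality of the continuum. The FM number is given by a similar formula, and the two numbers agree when the LFM number is finite or the set is weakly compact. The main tool is a sandwich theorem for differentiable convex functions. Four constraints suffice for every compact set in $\mathbb R^3$ given by finitely many differentiable convex constraints with linearly independent active gradients, whereas no bound exists in $\mathbb R^4$. For the unit ball of $c_0$, the LFM number is $\aleph_0$ and the FM number is the dominating number $\mathfrak d$.

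## 1. INTRODUCTION

We study the constraint systems of convex programs

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } f_t(x)\le 0,\ t\in T,$$

posed in a real locally convex Hausdorff space $X$, with $T$ an arbitrary index set. The system

$$(1.1)\qquad \sigma:=\{f_t(x)\le 0,\ t\in T\}$$

is called a *representation* of its solution set $A$.

Dinh, Goberna, López and Son [8] analyse two constraint qualifications for $\sigma$, which come from semi-infinite programming (see [9], [10]). The LFM property holds exactly when the Karush–Kuhn–Tucker conditions characterize the minimizers of every continuous convex objective. The stronger FM property also gives strong duality. Both depend on the representation and not only on $A$.

As observed in [8, Section 3], every non-empty closed convex set has the FM representation $\{\delta_A(x)\le0\}$, whose only constraint is not differentiable. The system of all continuous linear inequalities valid on $A$ is FM and differentiable, but it is uncountable. In a separable Banach space, $A$ is also the set of minimizers of one $C^\infty$ convex function [3]. The resulting constraint, like the one in [8, Example 1], has zero gradient on $A$ and is not LFM unless $A=X$. This suggests the following question.

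*How many differentiable convex constraints does an FM, or an LFM, representation of a given set need?*

We answer it for sets with non-empty interior in separable spaces. Call two normals of $A$ adjacent if they support $A$ at a common point. We show that a set of normals can be supplied by a single differentiable convex constraint exactly when its closure contains no adjacent pair. The question thus becomes a colouring problem. The obstruction is global: in $\mathbb R^4$, a set whose normal cones all have at most two generators can need continuum many constraints. Differentiability is meant in the Gâteaux sense, which is $C^1$ in $\mathbb R^n$. Higher smoothness is not considered.

We have not found this question in the literature. The closest results concern a single function. Azagra and Mudarra characterize the jets on subsets of $\mathbb R^n$ that have $C^1$ convex extensions ([5], [6]), and the normals that can be prescribed for a $C^1$ convex body [5]. In Banach spaces, [4] constructs convex functions with prescribed subdifferentials on a set, without requiring differentiability elsewhere. Descriptions of convex sets by non-convex differentiable constraints, as in [15], are a different matter and are not treated here.

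Section 2 fixes the notation. Section 3 proves the sandwich theorem and describes what one constraint can do. Section 4 contains the formulas for the two numbers, together with a reduction for subsets of $\mathbb R^n$ with empty interior. Section 5 applies them to finite systems and relates them to the four colour theorem. Section 6 characterizes the existence of a countable FM representation, for subsets of $\mathbb R^n$ and for weakly compact sets, and computes both numbers for the unit ball of $c_0$.

## 2. PRELIMINARIES

From now on $X$ is separable. All topological notions in $X^*$ and $X^*\times\mathbb R$ refer to the weak\* topology. We write $\operatorname{cone}D$ for the convex cone generated by $D\cup\{0\}$, $N_A(z)$ for the normal cone, $f^*$ for the conjugate function, and $\mathfrak c$ for the cardinality of the continuum. For the basic facts of convex analysis we refer to [22].

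A function $f:X\to\mathbb R$ is called *smooth* if it is convex, continuous and Gâteaux differentiable at every point. For a continuous convex function, differentiability at $x$ means that $\partial f(x)$ is a singleton $\{\nabla f(x)\}$. A system is smooth if all its constraints are.

Let $\sigma$ be a smooth representation of $A\ne\emptyset$. Its *characteristic cone* is

$$K:=\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\{(0,1)\}\Big),$$

and $\operatorname{cl}K=\operatorname{epi}\delta_A^*$ by [8, (3.1)]. The system is *FM* if $K$ is closed. It is *LFM* if

$$N_A(z)=\operatorname{cone}\{\nabla f_t(z)\mid f_t(z)=0\}\quad\text{for all } z\in A.$$

The inclusion $\supset$ always holds. The following relations are known (see [8], [17]).

**Lemma 1.** *If $\sigma$ is FM, then it is LFM. The converse holds if $A$ is weakly compact.*

*Proof.* The first assertion is [8, Corollary 2]. For the second, let $(v,\alpha)\in\operatorname{epi}\delta_A^*$ and let $z$ maximize $v$ on $A$. Then $v=\sum\lambda_tv_t$, with $\lambda_t\ge0$, $v_t=\nabla f_t(z)$ and $f_t(z)=0$. Since $f_t^*(v_t)=v_t(z)$,

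$$(v,\alpha)=\sum\lambda_t(v_t,v_t(z))+(0,\alpha-v(z))\in K.\qquad\square$$

**Definition 1.** *We denote by $\ell(A)$ and $m(A)$ the least cardinalities of a smooth LFM and of a smooth FM representation of $A$, respectively.*

Both numbers are invariant under translations, and $\ell(A)\le m(A)$. Except in Proposition 1, we assume that

$$(2.1)\qquad A\ne X\text{ is closed and convex, and } 0\in\operatorname{int}A.$$

The polar $A^\circ:=\{y\in X^*\mid y\le1\text{ on }A\}$ is then compact and metrizable. The gauge $\gamma(x):=\max_{y\in A^\circ}y(x)$ is continuous, and $A=\{\gamma\le1\}$. For $z\in A$ put

$$D(z):=\{y\in A^\circ\mid y(z)=1\}.$$

This is a closed face of $A^\circ$, non-empty exactly when $z$ is a boundary point, and $N_A(z)=\operatorname{cone}D(z)$. The sets of *normals* and of *extreme normals* of $A$ are

$$W:=\bigcup_{z\in A}D(z),\qquad E:=\bigcup_{z\in A}\operatorname{ext}D(z).$$

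If $x\notin A$, any $y\in D(x/\gamma(x))$ satisfies $y(x)>1$. Hence

$$(2.2)\qquad A=\{x\in X\mid y(x)\le1\text{ for all }y\in W\}.$$

**Definition 2.** *Two distinct points of $A^\circ$ are adjacent if they belong to the same $D(z)$. A subset of $A^\circ$ is independent if it contains no adjacent pair. The chromatic number $\chi(A)$ is the least cardinality of a family of closed independent subsets of $A^\circ$ that covers $E$.*

## 3. A SANDWICH THEOREM

**Theorem 1.** *Let $\varphi\le\psi$ be real-valued continuous convex functions on the separable locally convex space $X$. There is a smooth function $g$ with $\varphi\le g\le\psi$ if and only if $\varphi$ is Gâteaux differentiable at every point where $\varphi=\psi$.*

*Proof.* If $g$ exists and $\varphi(x)=\psi(x)$, then $\partial\varphi(x)\subset\partial g(x)$. This proves the necessity.

For the sufficiency, put $p:=\psi^*$ and $q:=\varphi^*$, so that $p\le q$. Take a dense sequence $(x_k,c_k)_{k\ge1}$ in the open set $\{(x,c)\mid c>\varphi(x)\}$, and define

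$$a_k(y):=y(x_k)-c_k,\qquad p_0:=p,\qquad p_k:=\max\{p,a_k\}\quad(k\ge1).$$

Then $a_k<q$ everywhere, and $p\le p_k\le p+(\psi(x_k)-c_k)^+$. Choose $\alpha_k>0$ with $\sum_{k\ge0}\alpha_k=1$ and $\sum_{k\ge1}\alpha_k(\psi(x_k)-c_k)^+<\infty$, and let

$$h:=\sum_{k\ge0}\alpha_kp_k.$$

We have $p\le h\le q$ and $\operatorname{dom}h=\operatorname{dom}p$. Moreover, $h$ is convex and lower semicontinuous, being the supremum over $n$ of the functions $\sum_{k\le n}\alpha_kp_k+(\sum_{k>n}\alpha_k)p$.

Let $g(x):=\sup_y\{y(x)-h(y)\}$. Then $g$ is convex and $\varphi\le g\le\psi$, so $g$ is continuous. Also $g^*=h$.

Suppose that some $\partial g(x)$ contains a segment $S=[y_0,y_1]$ with $y_0\ne y_1$. On $S$ we have $h(y)=y(x)-g(x)$, so $h$ is finite and affine there. Since the weights are positive, every $p_k$ is affine on $S$. Consequently,

$$(3.1)\qquad \text{no function } a_k-p \text{ takes both signs on } S.$$

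Fix $w\in S\setminus\{y_0,y_1\}$.

We first show that $p(w)=q(w)$. Otherwise, the open set $\{x'\mid w(x')-\varphi(x')>p(w)\}$ is non-empty. It is not contained in a hyperplane, so it has a point $x'$ with

$$(y_1-y_0)(x')\ne p(y_1)-p(y_0).$$

Put $c':=w(x')-p(w)>\varphi(x')$. The function $y\mapsto y(x')-c'-p(y)$ is affine and non-constant on $S$, and it vanishes at $w$. It therefore has opposite signs at $y_0$ and $y_1$. By density the same is true of some $a_k-p$, contrary to (3.1).

It follows that $a_k(w)<p(w)$, and so $p_k(w)=p(w)=h(w)$, for all $k\ge1$. Given $y\in\operatorname{dom}p$, define

$$\theta_k(s):=\frac{p_k(w+s(y-w))-p(w)}{s},\qquad 0<s\le1,\ k\ge0.$$

Each $\theta_k$ is non-decreasing. Let $\theta\in[-\infty,\,p(y)-p(w)]$ be the limit of $\theta_0(s)$ as $s\downarrow0$. Since $a_k(w)<p(w)$, we have $[a_k(w+s(y-w))-p(w)]/s\to-\infty$, so every $\theta_k(s)$ also tends to $\theta$. The sum $\sum\alpha_k\theta_k(1)=h(y)-h(w)$ is finite. By $w\in\partial g(x)$ and monotone convergence,

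$$(y-w)(x)\le\frac{h(w+s(y-w))-h(w)}{s}=\sum_{k\ge0}\alpha_k\theta_k(s)\longrightarrow\theta\le p(y)-p(w).$$

As $y\in\operatorname{dom}p$ is arbitrary, we obtain

$$\psi(x)=w(x)-p(w)=w(x)-q(w)\le\varphi(x).$$

Thus $\varphi(x)=\psi(x)$ and $w\in\partial\varphi(x)$. This holds for every $w\in S\setminus\{y_0,y_1\}$, which contradicts the differentiability of $\varphi$ at $x$. $\square$

Obtaining smoothness from strict convexity in the dual space goes back to Klee [13], and averaging for this purpose to Asplund [1]. Here the average must stay between two prescribed functions, which may touch on an arbitrary closed set.

The next two lemmas pass from independent sets to constraints and back.

**Lemma 2.** *Let $F\subset A^\circ$ be closed and independent. Then there is a smooth $f$ such that $f(0)=-1$, $f\le0$ on $A$, and*

$$(3.2)\qquad f(x)\ge2(y(x)-1)\quad\text{for all } x\in X,\ y\in F.$$

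*In particular, $f(z)=0$ and $\nabla f(z)=2y$ whenever $y\in F\cap D(z)$.*

*Proof.* Let $\rho(x):=\max\{y(x)\mid y\in F\cup\{0\}\}$. This function is sublinear and $0\le\rho\le\gamma$, so it is continuous. We check that $\rho^2$ is differentiable at every $x$ with $\rho(x)=\gamma(x)$.

If $\rho(x)=0$, this follows from $0\le\rho(x+sd)^2\le s^2\rho(d)^2$ for $s>0$.

If $\rho(x)>0$, the maximizers in the definition of $\rho(x)$ form the set $F\cap D(x/\gamma(x))$. By independence this is a single point $y$. Let $y_s$ be a maximizer for $x+sd$, where $s>0$. Every cluster point of $y_s$ as $s\downarrow0$ is a maximizer for $x$, so $y_s\to y$ by compactness. Since

$$y(d)\le\frac{\rho(x+sd)-\rho(x)}{s}\le y_s(d),$$

$\rho$ is differentiable at $x$, and so is $\rho^2$.

Theorem 1 gives a smooth $g$ with $\rho^2\le g\le\gamma^2$. The function $f:=g-1$ has the required properties, because $\rho^2-1\ge2(\rho-1)$. For the last assertion, note that (3.2) is an equality at $x=z$. $\square$

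Independence is the polar form of the condition $(\mathcal{KW}^1)$ of [5], and the differentiability of $\rho$ at the contact points parallels a step in the proof given there. Lemma 2 differs in that the body $\{f\le0\}$ contains the given set $A$, and in that $A$ may be unbounded and infinite-dimensional.

**Lemma 3.** *Let $f$ be smooth with $f\le0$ on $A$. Define*

$$F:=\{f\le0\}^\circ\ \text{ if } f(0)<0,\qquad F:=\bigcup_{k\ge1}\{y\in A^\circ\mid y-1\le kf\}\ \text{ if } f(0)=0.$$

*Then $0\in F\subset A^\circ$, and the following statements hold.*

(i) *If $f(0)<0$, then $F$ is closed, convex and independent. More precisely, $y\in F\cap D(z)$ implies that $f(z)=0$ and $y=\nabla f(z)/\nabla f(z)(z)$.*

(ii) *If $f(0)=0$, then $\nabla f=0$ on $A$, and $F$ is a countable union of closed subsets of $A^\circ\setminus W$.*

(iii) *If $(v,\beta)\in\operatorname{epi}f^*$, then $\beta\ge0$ and $v\in\beta F$.*

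*Proof.* (i) Let $y\in F\cap D(z)$. The non-zero functional $y$ attains its maximum over $\{f\le0\}$ at $z$, so $f(z)=0$. Since $f(0)<0$, we have $\nabla f(z)\ne0$. If $\nabla f(z)(d)<0$, then $f(z+sd)<0$ for small $s>0$, and hence $y(d)\le0$. So $y$ is a positive multiple of $\nabla f(z)$, and $y(z)=1$ determines the factor.

(ii) The origin is a local maximizer of $f$, so $\nabla f(0)=0$ and $f\ge0$. Thus $0\in F$, and $f$ and $\nabla f$ vanish on $A$. If $y\in D(z)$ and $y-1\le kf$, then $y/k\in\partial f(z)=\{0\}$, which is impossible.

(iii) We have $v-\beta\le f$, so $v\le\beta$ on $\{f\le0\}\supset A$. By (2.1), $\beta\ge0$, and $v=0$ if $\beta=0$. If $\beta>0$, then $y:=v/\beta$ satisfies $y-1\le f/\beta$. This gives $y\in F$ in both cases. $\square$

## 4. THE NUMBER OF CONSTRAINTS

**Theorem 2.** *Assume (2.1), and consider the families $\{F_t,\ t\in T\}$ of closed independent subsets of $A^\circ$.*

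(i) *$\ell(A)$ is the least cardinality of such a family with $W\subset\operatorname{conv}\bigcup_tF_t$.*

(ii) *$m(A)$ is the least cardinality of such a family with $A^\circ=\operatorname{conv}\bigcup_tF_t$.*

*In both cases there is a representation of least cardinality with $f_t(0)=-1$ for all $t$. Moreover, $m(A)=\ell(A)$ if $\ell(A)$ is finite or $A$ is weakly compact.*

*Proof.* Let a family as in (i) be given, and let $f_t$ be associated with $F_t$ by Lemma 2. Every point of $A$ solves $\sigma=\{f_t\le0,\ t\in T\}$. Conversely, by (3.2), a solution $x$ satisfies $y(x)\le1$ for all $y\in\bigcup_tF_t$, hence for all $y\in W$. So $x\in A$ by (2.2).

Since $D(z)$ is a face of $A^\circ$, each $y\in D(z)$ is a convex combination of points of the sets $F_t\cap D(z)$. By Lemma 2, these points are positive multiples of gradients of constraints active at $z$. Hence $\sigma$ is LFM.

If the family is as in (ii), then (3.2) gives $(2y,2)\in\operatorname{epi}f_t^*$ for $y\in F_t$, so $A^\circ\times\{1\}\subset K$. By (2.1), this set generates the cone $\operatorname{epi}\delta_A^*$. Hence $\sigma$ is FM.

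For the opposite inequalities, let $\sigma$ be a smooth LFM representation of $A$. Let $F_t$ be associated with $f_t$ by Lemma 3, and put $T_1:=\{t\mid f_t(0)<0\}$. By Lemma 3(ii), each $y\in D(z)$ can be written as

$$y=\sum\lambda_t\nabla f_t(z),\qquad \lambda_t\ge0,\quad t\in T_1,\quad f_t(z)=0.$$

For these indices put $\beta_t:=\nabla f_t(z)(z)=f_t^*(\nabla f_t(z))$. Lemma 3(iii) gives $\nabla f_t(z)\in\beta_tF_t$, and evaluation at $z$ gives $\sum\lambda_t\beta_t=1$. Therefore

$$W\subset H:=\operatorname{conv}\bigcup_{t\in T_1}F_t.$$

Together with Lemma 3(i), this proves (i).

If $T$ is finite, then $H$ is compact and convex and contains $0$. So $H=A^\circ$ by (2.2) and the bipolar theorem. This proves (ii) when $m(A)$ is finite. It also shows that $m(A)=\ell(A)$ when $\ell(A)$ is finite.

Now let $\sigma$ be FM with $T$ infinite. For $y\in A^\circ$ we have $(y,1)\in K$, so

$$(y,1)=\sum_i\lambda_i(v_i,\beta_i)+(0,\mu),\qquad (v_i,\beta_i)\in\operatorname{epi}f_{t_i}^*,\quad \lambda_i,\mu\ge0.$$

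By Lemma 3(iii), $y\in\operatorname{conv}\bigcup_{t\in T}F_t$. Each $F_t$ is a countable union of closed independent sets, so we obtain a family as in (ii) of cardinality at most $|T|$.

The assertion on weakly compact sets is Lemma 1. $\square$

Singletons are closed and independent, so $m(A)\le|A^\circ|\le\mathfrak c$.

**Theorem 3.** *Assume (2.1). If all the normal cones of $A$ are finite-dimensional, then*

$$\ell(A)=\chi(A).$$

*Otherwise $\ell(A)=m(A)=\mathfrak c$.*

*Proof.* The points of $E$ are extreme in $A^\circ$, so a family as in Theorem 2(i) covers $E$. Conversely, if every $D(z)$ is finite-dimensional, then $W\subset\operatorname{conv}E$ by Minkowski's theorem. This proves the first assertion.

Suppose that some $D(z)$ contains a linearly independent sequence $(y_k)$. Since $D(z)$ is compact and convex, the formula $\Lambda(\alpha):=\sum\alpha_ky_k$ defines a continuous linear map from $\ell_1$ into $\operatorname{span}D(z)$. The Banach space $\ell_1/\ker\Lambda$ is separable and infinite-dimensional, so its Hamel dimension is $\mathfrak c$ [14]. Thus $\operatorname{span}D(z)$ has dimension at least $\mathfrak c$.

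In a family as in Theorem 2(i), each member meets $D(z)$ in at most one point, and these points span $\operatorname{span}D(z)$. Hence $\ell(A)\ge\mathfrak c$. $\square$

In finite dimensions, the assumption on the interior can be removed.

**Proposition 1.** *Let $A\subset\mathbb R^n$ be non-empty, closed and convex, and let its affine hull $L$ have codimension $k\ge1$. Then*

$$\ell(A)=\ell_L(A)+k+1,$$

*where $\ell_L$ is computed in $L$, with $\ell_L(L)=0$.*

*Proof.* We may assume that $0$ is in the relative interior of $A$. Compose the constraints of a smooth LFM representation in $L$ with the orthogonal projection onto $L$. Then add $k+1$ homogeneous linear constraints whose gradients positively span $L^\perp$. The result is an LFM representation in $\mathbb R^n$.

Conversely, let $\sigma$ be a smooth LFM representation of $A$, and put $T_0:=\{t\mid f_t(0)=0\}$. The vectors $\nabla f_t(0)$, $t\in T_0$, positively span $N_A(0)=L^\perp$, so $|T_0|\ge k+1$. For $t\in T_0$ and $z\in A$ we have $0\ge f_t(z)\ge\nabla f_t(0)(z)=0$. Hence $\nabla f_t(z)=\nabla f_t(0)\in L^\perp$.

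The remaining active gradients, restricted to $L$, must therefore generate the normal cones of $A$ in $L$. The remaining constraints also define $A$ in $L$. Indeed, let $x\in L\setminus A$, and let $z$ be its nearest point in $A$. Since $x-z\in N_A(z)$, some $t\notin T_0$ satisfies $f_t(z)=0$ and $\nabla f_t(z)(x-z)>0$. Then $f_t(x)>0$. $\square$

For instance, the set $\{0\}\subset\mathbb R^n$ of [8, Example 1] needs exactly $n+1$ smooth constraints.

## 5. FINITE REPRESENTATIONS

For a polytope, $E$ consists of one normal for each facet, and two of these normals are adjacent exactly when the facets meet. Theorems 2 and 3 give the following.

**Corollary 1.** *For a full-dimensional polytope $A\subset\mathbb R^n$, the number $m(A)=\ell(A)$ is the chromatic number of the intersection graph of its facets.*

For simple polytopes this invariant was studied by Joswig [11]. By his theorem, it equals $n$ if and only if every 2-face has an even number of edges. So a square needs two smooth constraints, whereas a pentagon needs three.

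**Theorem 4.** *Let $A\subset\mathbb R^3$ be a non-empty compact set defined by finitely many smooth constraints whose active gradients are linearly independent at every point of $A$. Then $m(A)\le4$.*

*In $\mathbb R^4$ there are, for every $r\ge5$, simple polytopes with $r$ facets and $m(A)=r$.*

*Proof.* Linear independence provides a direction along which all the constraints active at a given feasible point decrease strictly. So the Slater condition holds and the system is LFM. We may assume that $f_t(0)<0$ for all $t$.

Near each $z\in A$, the active constraints are part of a $C^1$ coordinate system. Hence each set $\{z\in A\mid f_t(z)=0\}$ is a compact surface with corners, possibly empty. Call the connected components of these sets *regions*. The regions are finite in number and cover the topological sphere $\operatorname{bd}A$. Their interiors in $\operatorname{bd}A$ are connected and pairwise disjoint. The local coordinates also show that two regions which meet share a boundary arc.

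The regions therefore form a planar map. By the four colour theorem [19], they can be split into four classes of pairwise disjoint regions.

For a region $Q$ belonging to $f_t$, consider the compact set

$$F_Q:=\{\nabla f_t(z)/\nabla f_t(z)(z)\mid z\in Q\}\subset\{f_t\le0\}^\circ.$$

Since the system is LFM, the sets $F_Q$ cover $E$.

Suppose that $y\in F_Q\cap D(z')$, and choose $z\in Q$ with $y\in D(z)$. Then $y\in D(z'')$ for all $z''\in[z,z']$. By Lemma 3(i), $f_t$ vanishes on this segment, so $z'\in Q$, and $y$ is the normalized gradient of $f_t$ at $z'$. Consequently, the union of the sets $F_Q$ over a class of pairwise disjoint regions is closed and independent. Thus $\chi(A)\le4$, and Theorems 2 and 3 apply.

For the second assertion, take the polar of a cyclic 4-polytope with $r$ vertices. It is simple and any two of its facets meet [23], so Corollary 1 applies. $\square$

The tetrahedron shows that the bound four is sharp. The use of the four colour theorem cannot be avoided. Every planar graph is a subgraph of a maximal planar graph with at least four vertices. By Steinitz's theorem [23], the latter is the facet intersection graph of a simple 3-polytope. So, by Corollary 1, *the assertion that $m(A)\le4$ for all simple 3-polytopes is equivalent to the four colour theorem.*

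## 6. INFINITE REPRESENTATIONS

**6.1. Countably many constraints.**

**Theorem 5.** *Assume (2.1), and suppose that $X=\mathbb R^n$ or that $A$ is weakly compact. Then $A$ has a smooth FM representation with at most countably many constraints if and only if the following conditions hold:*

(i) *all the normal cones of $A$ are finite-dimensional;*

(ii) *every non-empty set $Y\subset\operatorname{ext}A^\circ$ has a non-empty relatively open subset whose closure in $A^\circ$ is independent.*

*Proof.* Condition (i) is necessary by Theorem 3, so assume it. Put $Z:=\operatorname{ext}A^\circ$.

We have $A^\circ=\operatorname{conv}(Z\cup\{0\})$. In $\mathbb R^n$ this is Minkowski's theorem. If $A$ is weakly compact, it follows from $A^\circ=[0,1]W$ and $W\subset\operatorname{conv}E$. Call a set *small* if countably many closed independent sets cover it. By Theorem 2(ii), it remains to show that $Z$ is small if and only if (ii) holds.

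Let $Z\subset\bigcup_jF_j$, with each $F_j$ closed and independent, and let $\emptyset\ne Y\subset Z$. The set $Z$ is a $G_\delta$ in $A^\circ$ [18, Proposition 1.3], so $Y':=Z\cap\operatorname{cl}Y$ is Polish. By Baire's theorem, there are an index $j$ and an open set $V$ with $\emptyset\ne V\cap Y'\subset F_j$. Then $V\cap Y$ is non-empty and its closure lies in $F_j$.

Conversely, assume (ii). Let $O$ be the union of all open sets $V\subset A^\circ$ for which $V\cap Z$ is small. By the Lindelöf property, $O\cap Z$ is small. If $Y:=Z\setminus O$ were non-empty, (ii) would give an open set $V$ that meets $Y$ and has $\operatorname{cl}(V\cap Y)$ independent. Then $V\cap Z$ would be small, so $V\subset O$, a contradiction. $\square$

The last two paragraphs use a standard argument for coverings by closed sets; compare [16] and [21]. The following examples show that (ii) can fail even when every normal cone has at most two generators.

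**Example 1.** Let $C$ be a Cantor subset of the unit circle with $0\in\operatorname{int}\operatorname{conv}C$, and let $A:=C^\circ\subset\mathbb R^2$. Then $\operatorname{ext}A^\circ=C$, and two points of $C$ are adjacent exactly when they are the ends of a complementary arc. Every non-empty relatively open subset of $C$ contains such a pair. So $A$ has no countable smooth FM or LFM representation, although it has only countably many corners.

**Example 2.** Let $y_r:=(\cos r,\sin r,\cos2r,\sin2r)$ for $r\in[0,2\pi)$, and

$$A:=\{x\in\mathbb R^4\mid y_r(x)\le1\text{ for all }r\}.$$

This compact set parametrizes the non-negative trigonometric polynomials of degree at most two with mean one. The points $y_r$ lie on a sphere and $A^\circ=\operatorname{conv}\{y_r\}$, so $E=\{y_r\}$. Each of these polynomials has at most two distinct zeros, so each normal cone has at most two generators.

Given $r\ne r'$, divide the polynomial

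$$u\mapsto(1-\cos(u-r))(1-\cos(u-r'))$$

by its mean. The result is $1-y_u(z)$ for some $z\in A$, and $y_r,y_{r'}\in D(z)$. Thus any two points of $E$ are adjacent, and $\ell(A)=m(A)=\mathfrak c$. Nonlinear smooth constraints cannot reduce the cardinality of the given linear semi-infinite system.

The neighbourliness used here is classical. It also underlies the lower bounds for conic lifts in [2] and [20].

**6.2. The gap between the two numbers.** The *dominating number* $\mathfrak d$ is the least cardinality of a family $\mathcal D\subset\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ is bounded pointwise by a member of $\mathcal D$. One has $\aleph_1\le\mathfrak d\le\mathfrak c$, and the equality $\mathfrak d=\mathfrak c$ is independent of ZFC [7].

Every non-empty Polish space is a continuous image of $\mathbb N^{\mathbb N}$ [12, Theorem 7.9]. It is therefore a union of at most $\mathfrak d$ compact sets, namely the images of the boxes $\{h'\mid h'\le h\}$, $h\in\mathcal D$.

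**Theorem 6.** *Assume (2.1). If $\ell(A)\le\aleph_0$, then $m(A)\le\mathfrak d$. The bound is attained: the closed unit ball $B$ of $c_0$ satisfies*

$$\ell(B)=\aleph_0,\qquad m(B)=\mathfrak d.$$

*Proof.* Take a countable family as in Theorem 2(i), and let $H$ be the convex hull of its union. The set $H$ is σ-compact and contains $W$. Hence $A^\circ\setminus H$ is Polish, and it is a union of at most $\mathfrak d$ compact sets. These sets miss $W$, so they are independent. Adding them to the family, we get $m(A)\le\mathfrak d$ from Theorem 2(ii).

The polar $B^\circ$ is the unit ball of $\ell_1$, and $D(z)=\operatorname{conv}\{z_ie_i\mid |z_i|=1\}$ is finite-dimensional. Here $E=\{\pm e_i\}$, and the vectors $e_i$ are pairwise adjacent. So $\ell(B)=\aleph_0$ by Theorem 3.

It remains to prove that $m(B)\ge\mathfrak d$. Let $\{F_t,\ t\in T\}$ be a family as in Theorem 2(ii). Put

$$S:=\Big\{y\in\ell_1\ \Big|\ y\ge0,\ \sum_iy_i=1\Big\},$$

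which is a face of $B^\circ$. Let $S_0$ consist of the finitely supported elements of $S$. Any two points of $S_0$ are adjacent, so each $F_t$ contains at most one of them. Hence $F_t\setminus S_0$ is relatively open in $F_t$, and it is a union of compact sets $C_{t,j}$, $j\in\mathbb N$.

For each $n\ge1$, the continuous function $y\mapsto y_1+\dots+y_n$ is smaller than $1$ on $C_{t,j}$. By compactness, there is $h_{t,j}\in\mathbb N^{\mathbb N}$ such that

$$(6.1)\qquad \sum_{i>n}y_i\ge\frac1{h_{t,j}(n)}\quad\text{for all } y\in S\cap C_{t,j},\ n\ge1.$$

Given $h\in\mathbb N^{\mathbb N}$, choose $y\in S\setminus S_0$ with $\sum_{i>n}y_i\le1/h(n)$ for all $n\ge1$. This point is a convex combination, with positive weights, of points of $S\cap\bigcup_tF_t$. One of them, say $y'$, has infinite support, and so belongs to some $C_{t,j}$. Its weight is at least $1/k$ for some $k\in\mathbb N$. By (6.1),

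$$\frac1{h(n)}\ge\sum_{i>n}y_i\ge\frac1k\sum_{i>n}y_i'\ge\frac1{k\,h_{t,j}(n)}\quad\text{for all } n\ge1.$$

Thus the functions $k\,h_{t,j}$, with $t\in T$ and $j,k\in\mathbb N$, form a dominating family. Since $\mathfrak d$ is uncountable, $|T|\ge\mathfrak d$. $\square$

It is known that an LFM system need not be FM (see [8, Section 5]). Theorem 6 shows that this failure can persist under every smooth reformulation of the same cardinality.

Finally, in a *linear* FM representation of $B$ the coefficient functionals must span $\ell_1$, so such a representation has at least $\mathfrak c$ constraints. Whether smooth convex constraints can do better than linear ones for this ball is therefore equivalent to $\mathfrak d<\mathfrak c$, and it cannot be decided in ZFC.
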